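# Minimal regeneration from the past

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Restore sampler steers a Brownian motion towards a target distribution by restarting it at points it has already visited. We determine how few restarts any process of this kind can use, allowing unlimited memory and full knowledge of the target. For a path law absolutely continuous with respect to Wiener measure, the least expected number of tours is, to within one, the expected maximum of the density martingale. Up to a logarithmic term, it is therefore the relative entropy. An analogous formula holds for every target on $\mathbb R^d$, $d\ge3$.

Under a dimension-free Hessian bound and log-Sobolev inequality, the cost of an independent draw is, up to $o(d)$, the relative entropy of the target from the nearest isotropic Gaussian. Subexponentially long adaptation does not lower it. Under the Hessian bound alone, the least regeneration rate that keeps the retained path in equilibrium is one eighth of the Fisher information.

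We also count Gaussian proposals. For smooth strongly log-concave product targets and small steps, the best possible speed as $d\to\infty$ is about $1.22$ times that of optimally tuned random walk Metropolis. We show, non-constructively, that an exactly invariant accept–reject chain attains it, with acceptance rate $0.270$. All upper bounds count tours or proposals only, and not the work of deciding when to restart.

## 1. Introduction

Markov chain Monte Carlo estimates expectations under a distribution $\pi$ by averaging along a random trajectory. The trajectory is usually built from simple dynamics that do not preserve $\pi$, together with a correction. In the Restore process of Wang et al. (2021) the correction is regeneration: at a state-dependent rate, the process restarts from a distribution $\mu$.

McKimm et al. (2022) set out to make regenerations as rare as possible. The smallest admissible rate belongs to a particular distribution $\mu^+$, which cannot normally be sampled. Their adaptive Restore process replaces it by point masses taken from the process's own trajectory, and they prove that these converge to $\mu^+$. They motivate the method by a formal calculation for the standard Gaussian, in which the process using $\mu^+$ converges within a number of regenerations that is bounded in the dimension. Their adaptive process, however, was slow on a posterior of dimension 25.

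That notion of minimality takes draws from $\mu^+$ as given, whereas an adaptive process has to produce its own restart points. This leaves the following question.

> *If a Brownian motion may restart only at points it has already visited, how many restarts does it need in order to sample a given law?*

The question covers adaptive Restore with any memory rule, the ReScaLE algorithm (Kumar, 2019), Brownian Fleming–Viot systems and multilevel splitting. It also covers random walk Metropolis, since a rejection is a return to the previous state.

The answer is the relative entropy. We prove that a tour can gain at most one nat on average, and we give an exact sampler that gains this much. By comparison, importance sampling with independent proposals typically needs a sample size exponential in the relative entropy (Chatterjee and Diaconis, 2018). The principle leads to four further results.

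1. For every target on $\mathbb R^d$, $d\ge3$, the least expected number of tours is, up to a logarithmic term, the relative entropy of the target from the set of laws of stopped Brownian motion.

2. Suppose that $\log\pi$ has bounded Hessian and $\pi$ satisfies a log-Sobolev inequality. After $M$ tours of adaptation from a single point, an independent draw needs at least $J-O(\sqrt{d\log(Md)})$ further tours, where $J$ is the relative entropy from the nearest isotropic Gaussian. Starting from the mean of $\pi$, $J+O(\log d)$ tours suffice. Among such targets with i.i.d. coordinates, a bounded cost is thus possible only for Gaussians.

3. If $\log\pi$ has bounded Hessian, keeping the retained path distributed as $\pi$ takes $\frac18\int|\nabla\log\pi|^2\,d\pi$ regenerations per unit time, and this rate can be approached.

4. For smooth strongly log-concave product targets in high dimension, no scheme with small Gaussian steps whose retained path has the correct marginals is faster than Metropolis by more than a factor $1.22\ldots$. This factor is attained.

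Section 2 reviews Restore and defines the class of processes. Section 3 describes the optimal sampler. Section 4 contains the theorems and proofs, with related work discussed in Section 4.1. Section 5 gives examples and Section 6 discusses limitations.

## 2. Restore and self-regenerating processes

### 2.1 Minimal and adaptive Restore

Write $\pi=e^{-U}$ and $\tilde\kappa=\frac12(|\nabla U|^2-\Delta U)$. The minimal Restore process is a Brownian motion that regenerates at rate $\tilde\kappa\vee0$ from the distribution $\mu^+\propto(-\tilde\kappa\vee0)\pi$.

Adaptive Restore regenerates at the same rate. It also stores its current position at rate $-\tilde\kappa\vee0$. Each restart is made from a stored position or from an initial distribution $\mu_0$, usually $\mathcal N(0,I_d)$.

### 2.2 Self-regenerating processes

Let $\Omega=C([0,\infty),\mathbb R^d)$, with locally uniform convergence. For $\omega\in\Omega$, $s\ge0$ and a standard Brownian motion $W$, put
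$$(\omega\oplus_sW)_t=\omega_{t\wedge s}+W_{(t-s)^+}.$$

**Definition.** A *self-regenerating process* with starting set $A\subset\mathbb R^d$ consists of a filtration $(\mathcal G_n)_{n\ge0}$ and $\mathcal G_n$-measurable paths $\omega^n=\eta^n\oplus_{s_n}W^n$, $n\ge1$, such that:

- $W^n$ is a standard Brownian motion independent of $\mathcal G_{n-1}$;
- $(\eta^n,s_n)$ is $\mathcal G_{n-1}$-measurable;
- either $\eta^n$ is one of $\omega^1,\dots,\omega^{n-1}$, or $s_n=0$ and $\eta^n_0\in A$.

The part of $\omega^n$ after time $s_n$ is the $n$th *tour*. An initial segment of some $\omega^n$ is a *lineage*. Each tour after the first counts as one regeneration.

The definition is deliberately generous. The choices may use extra randomness and any information about the target, and each tour is revealed for all time at no charge. A process that kills its tours, pauses them or runs several in parallel simply ignores part of this information.

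A spherically symmetric $\mu_0$ is covered by taking $A=\{0\}$ and ignoring the start of a tour until it hits a sphere of random radius. Adaptive Restore with such a $\mu_0$ is therefore self-regenerating.

### 2.3 The cost of a sample

A *sampler* is a self-regenerating process with a finite stopping time $N\ge1$ and a $\mathcal G_N$-measurable output. We consider two costs.

- For a law $Q$ on paths from $x_0$, $N^*(Q)$ is the infimum of $\mathbb EN$ over samplers with $A=\{x_0\}$ whose output is one of $\omega^1,\dots,\omega^N$ and has law $Q$.
- For a law $\pi$ on $\mathbb R^d$, $N^*(\pi,A)$ is the infimum of $\mathbb EN$ over samplers with starting set $A$ whose output is a point on one of these paths and has law $\pi$.

We write $\mathrm{KL}$ for relative entropy in nats, and
$$\beta(k)=k+\log(1+k)+\tfrac32 .$$
The function $\beta$ is increasing and concave.

## 3. Regenerating from the record

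Let $P$ be Wiener measure from $x_0$, let $Q\ll P$, and fix a Borel version $F$ of $dQ/dP$. For every path $\omega$ define
$$Z_t(\omega)=\mathbb E\,F(\omega\oplus_tW),\qquad Z_\infty=F,\qquad Z^*=\sup_{t\le\infty}Z_t .$$

Whenever $Z_s(\omega)<\infty$, the process $(Z_t(\omega\oplus_sW))_{s\le t\le\infty}$ is a martingale with almost surely continuous paths. Indeed, it is a Borel function of the stopped path, hence optional. By the strong Markov property it agrees at every stopping time with the continuous version of the conditional expectation of $F$. The section theorem makes the two processes indistinguishable.

**Algorithm 1 (Record Restore).**

1. Set $s\leftarrow0$ and $\omega\equiv x_0$.
2. Run a new tour: $\omega\leftarrow\omega\oplus_sW$.
3. With probability $F(\omega)/\max_{s\le t\le\infty}Z_t(\omega)$, output $\omega$ and stop.
4. Otherwise move $s$ forward to the first time at which this maximum is attained, and go to step 2.

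No bound on $F$ is needed. If $F$ depends only on the path up to time $T$, tours can be stopped at $T$. If $Z_t$ is a function of $(t,\omega_t)$, or a multiplicative functional, the decisions require only one stored point. That point is overwritten whenever $Z$ sets a new record.

## 4. Theory

### 4.1 Summary of results and related work

Every lower bound below comes from following the record value of a suitable functional over all lineages. Lemma 4.1 limits how fast the record can grow, and Lemma 4.2 shows that Algorithm 1 reaches this limit. Together they give the main result, Theorem 4.3. The four results listed in the introduction are Theorems 4.4, 4.5 and 4.6, and Proposition 4.7 with Theorem 4.9.

The closest algorithm is adaptive multilevel splitting (Cérou and Guyader, 2007). When $Q$ is $P$ conditioned on an event, Algorithm 1 is a one-path form of splitting guided by the committor function. The Poisson law for the number of idealised splitting steps is due to Guyader et al. (2011). The additions here are exact sampling for an arbitrary density and optimality among all adaptive strategies.

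Lemma 4.2 is a version of the classical decomposition of a path at its maximum (Williams, 1974; Kersting and Memişoǧlu, 2004; Nikeghbali and Yor, 2006). Inequality (2) is a known sharp form of Doob's $L\log L$ inequality (Gilat, 1986; Harremoës, 2008). Both are proved below for completeness.

Relative entropy is also the least drift energy that produces a path law, by Föllmer's theorem (see Lehec, 2013). Kimura (1961) related selective deaths to information gain in population genetics. Restart strategies for hitting problems, with time as the cost, are studied by Janson and Peres (2012) and Garcia et al. (2025). Theorem 4.4 is a quantitative counterpart of the embedding theorem of Rost (1971).

Section 4.7 uses the scaling framework of Roberts et al. (1997). Among reversible acceptance rules Metropolis is best (Peskun, 1973), and Agrawal et al. (2023) scale the others. Bierkens (2016) constructs non-reversible rules by adding a divergence-free flux. The constants $0.202$ and $0.270$ first arose in Rechenberg's (1973) analysis of an evolution strategy for optimisation, a setting in which Jägersküpper (2008) proved general lower bounds. I am not aware of an earlier appearance of these constants for exactly invariant samplers.

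### 4.2 A tour gains at most one nat

A *score* is a Borel function $S:[0,\infty)\times\Omega\to[0,\infty)$ such that:

- $S_t(\omega)$ depends only on $\omega|_{[0,t]}$ and is lower semicontinuous in $t$;
- $(S_{s+t}(\omega\oplus_sW))_{t\ge0}$ is a supermartingale for every $(s,\omega)$.

The second condition is imposed at every $(s,\omega)$ because a process may restart at exceptional times of an earlier path. Let $\Gamma_n$ denote a sum of $n$ independent $\mathrm{Exp}(1)$ variables.

**Lemma 4.1.** *Let $S$ be a score with $S_0\le c$ on $A$, where $c>0$. For a self-regenerating process put $\Lambda_0=0$ and*
$$\Lambda_n=\log^+\Big(c^{-1}\max_{j\le n}\sup_tS_t(\omega^j)\Big).$$
*Then:*

*(a) $\Lambda_n$ is stochastically smaller than $\Gamma_n$;*

*(b) $\mathbb E\Lambda_N\le\mathbb EN$ for every stopping time $N$;*

*(c) $\limsup_n\Lambda_n/n\le1$ almost surely.*

*Proof.* The $n$th tour starts where the score is at most $ce^{\Lambda_{n-1}}$. By lower semicontinuity, the supremum along the tour can be taken over countably many times. The maximal inequality for nonnegative supermartingales gives
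$$\mathbb P(\Lambda_n-\Lambda_{n-1}>a\mid\mathcal G_{n-1})\le e^{-a},\qquad a\ge0.$$
Part (a) follows by induction. Part (b) follows by summing the increments, because $\{N\ge n\}\in\mathcal G_{n-1}$. Part (c) follows from (a), Chernoff's bound and the Borel–Cantelli lemma. ∎

### 4.3 Sampling a path law

Suppose Algorithm 1 holds $(s,\omega)$ with $c=Z_s(\omega)\in(0,\infty)$. Let $Q_{s,\omega}$ be the law of $\omega\oplus_sW$ reweighted by $F/c$. Let $\tau_a$ be the first time $t\ge s$ with $Z_t\ge a$.

**Lemma 4.2.** *The result of the next tour, which is either an output path or a stored lineage, has the same law as the result of the following experiment. Draw $\omega'\sim Q_{s,\omega}$ and an independent $E\sim\mathrm{Exp}(1)$. If $\tau_{ce^E}<\infty$, store $\omega'$ up to that time. Otherwise output $\omega'$.*

*Proof.* After shifting time and dividing $F$ by $c$, we may assume $s=0$ and $c=1$.

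The algorithm outputs a path in a set $B$ with probability $\mathbb E_P[1_BF/Z^*]=\mathbb E_Q[1_B/Z^*]$. So does the experiment, since $\mathbb P(e^E>a)=1/a$ for $a\ge1$.

Now let $a\ge1$, and let $H\subset\{\tau_a<\infty\}$ be determined by the path up to $\tau_a$. Optional stopping gives $\mathbb E_P[1_HF]=aP(H)$. The algorithm stores a lineage that reaches level $a$ and satisfies $H$ with probability
$$\mathbb E_P\Big[1_H\Big(1-\frac F{Z^*}\Big)\Big]=\mathbb E_P\Big[1_H\Big(\frac Fa-\frac F{Z^*}\Big)\Big]=\mathbb E_Q\Big[1_H\Big(\frac1a-\frac1{Z^*}\Big)\Big].$$
The last expression is the probability of $H\cap\{a\le e^E\le Z^*\}$, which is the corresponding event in the experiment.

These events are closed under intersection. Every stored lineage ends at some time $\tau_b$, and $\tau_a\uparrow\tau_b$ as $a\uparrow b$. The events therefore determine the law of the stored lineage. ∎

**Theorem 4.3.** *Let $Q$ be a law on paths from $x_0$.*

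*(a) If $Q\ll P$, Algorithm 1 terminates and its output has law $Q$. Given the output $\omega$, the number of regenerations is Poisson with mean $\log Z^*(\omega)$. The expected number of tours is $\mathbb E_PZ^*$, which is at most $\beta(\mathrm{KL}(Q\|P))$.*

*(b) If $Q\ll P$, then*
$$\mathbb E_PZ^*-1\le N^*(Q)\le\mathbb E_PZ^*.$$

*(c) For every $Q$,*
$$\mathrm{KL}(Q\|P)\le N^*(Q)\le\beta\big(\mathrm{KL}(Q\|P)\big).$$

*Proof. The algorithm.* By the strong Markov property, $Q_{\tau,\omega}$ is the conditional law under $Q$ given the path up to a stopping time $\tau$. Hence repeated use of Lemma 4.2 can be realised on a single path $\omega\sim Q$. The $n$th stored lineage is $\omega$ stopped when $\log Z$ first reaches $E_1+\dots+E_n$, where the $E_i$ are independent exponentials. The algorithm outputs $\omega$ once this sum exceeds $\log Z^*(\omega)$, which is finite. This proves the first two claims of (a).

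Optional stopping gives $Q(\tau_a<\infty)=aP(\tau_a<\infty)$ for $a\ge1$. Integrating against $da/a$ over $[1,b]$ yields
$$n_b:=\mathbb E_P[Z^*\wedge b]=1+\mathbb E_Q\log(Z^*\wedge b).\tag{1}$$
Letting $b\to\infty$ shows that the expected number of tours is $\mathbb E_PZ^*$.

Suppose $k=\mathrm{KL}(Q\|P)<\infty$. By (1) and Jensen's inequality,
$$n_b-1-k=\mathbb E_Q\log\frac{Z^*\wedge b}{F}\le\log n_b.\tag{2}$$
Since $\log n_b\le n_b/e$, we obtain $n_b\le(1+k)e/(e-1)$. Substituting this into the right side of (2) gives $n_b\le\beta(k)$. This completes (a) and proves both upper bounds.

*The lower bounds.* Take any sampler for $Q$. Let $F'$ be continuous on $\Omega$, bounded above and away from zero, with $\mathbb E_PF'=1$. Then $S_t(\omega)=\mathbb EF'(\omega\oplus_tW)$ is a score with $S_0=1$ at $x_0$, and $S_t(\omega)\to F'(\omega)$ for every $\omega$. The output is one of the first $N$ paths, so Lemma 4.1(b) gives
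$$\mathbb E_Q\log F'\le\mathbb E_Q\log\sup_tS_t\le\mathbb EN.\tag{3}$$
By the variational formula for relative entropy, the supremum of the left side over $F'$ is $\mathrm{KL}(Q\|P)$. This proves (c).

If $Q\ll P$, let $F'\to F$ in $L^1(P)$. Doob's inequality gives $\sup_tS_t\to Z^*$ in probability under $P$, and hence under $Q$. Since $\log\sup_tS_t\ge0$, Fatou's lemma and (3) give $\mathbb E_Q\log Z^*\le\mathbb EN$. With (1), this proves (b). ∎

Ordinary rejection sampling uses $\|F\|_\infty$ proposals on average. Part (b) says that returning to the past replaces this norm by the martingale Hardy norm $\|F\|_{H^1}=\mathbb E_PZ^*$.

### 4.4 Sampling a distribution on $\mathbb R^d$

Let $d\ge3$ and let $A$ be compact and nonempty. Let $\mathcal S_A$ be the set of laws of $B_\tau$ on the one-point compactification $\mathbb R^d\cup\{\infty\}$. Here $B$ is a Brownian motion with any initial law on $A$, $\tau\le\infty$ is a randomised stopping time, and $B_\infty=\infty$.

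Write $\mathsf Gf(x)=\mathbb E\int_0^\infty f(x+W_t)\,dt$. Rost's theorem (1971) states that $\nu$ is such a law, for the initial law $\alpha$, if and only if $\nu(\mathsf Gf)\le\alpha(\mathsf Gf)$ for all continuous compactly supported $f\ge0$. Each $\mathsf Gf$ is continuous and vanishes at infinity. It follows that $\mathcal S_A$ is convex and weakly compact.

**Theorem 4.4.** *For every probability measure $\pi$ on $\mathbb R^d$, $d\ge3$,*
$$\mathcal D(\pi,A)\le N^*(\pi,A)\le\beta\big(\mathcal D(\pi,A)\big),\qquad\text{where }\ \mathcal D(\pi,A)=\min_{\nu\in\mathcal S_A}\mathrm{KL}(\pi\|\nu).$$

*Proof.* Suppose $\nu\in\mathcal S_A$ and $\mathrm{KL}(\pi\|\nu)<\infty$. Let $\upsilon$ be the independent variable that randomises $\tau$. Reweight the law of $(\upsilon,B)$ by $(d\pi/d\nu)(B_\tau)$. Under the new law $B_\tau\sim\pi$, and the relative entropy of the new law is $\mathrm{KL}(\pi\|\nu)$.

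Draw $(\upsilon,B_0)$ from its new marginal, which needs no tours. Then sample the conditional path law by Algorithm 1 and output $B_\tau$. By the chain rule, the conditional relative entropy has mean at most $\mathrm{KL}(\pi\|\nu)$. Theorem 4.3 and the concavity of $\beta$ give the upper bound.

For the lower bound, let $f$ be continuous on $\mathbb R^d\cup\{\infty\}$ and put
$$h(x)=\sup_\tau\mathbb E\,e^{f(x+W_\tau)},$$
the supremum being over finite stopping times. This optimal stopping value is superharmonic and satisfies $h\ge e^f$. It is continuous because $e^f$ is uniformly continuous. Thus $h(\omega_t)$ is a score, and $h\le\max_{\nu\in\mathcal S_A}\nu(e^f)$ on $A$. For any sampler of $\pi$, Lemma 4.1(b) gives
$$\min_{\nu\in\mathcal S_A}\big[\pi(f)-\log\nu(e^f)\big]\le\mathbb EN.$$
The bracket is concave in $f$, and convex and continuous in $\nu$ on a compact convex set. By the minimax theorem (Fan, 1953), the supremum over $f$ can be moved inside the minimum. The left side then becomes $\mathcal D(\pi,A)$. ∎

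### 4.5 High dimensions and the value of adaptation

**Assumption 1.** $\pi=e^{-U}$ with $U\in C^2$ and $\|\nabla^2U\|_{\mathrm{op}}\le L$.

Integration by parts then shows that the Fisher information $\mathcal I=\pi(|\nabla U|^2)$ equals $\pi(\Delta U)$. In particular $\mathcal I\le Ld$.

**Assumption 2.** $\mathrm{Ent}_\pi(f^2)\le2L\,\pi(|\nabla f|^2)$ for all smooth $f$.

We use two standard consequences of Assumption 2. The first is the Poincaré inequality $\mathrm{Var}_\pi f\le L\pi(|\nabla f|^2)$. The second is the bound $\pi(f\ge\pi(f)+t)\le e^{-t^2/2L}$ for 1-Lipschitz $f$.

Let $m$ be the mean of $\pi$, and put
$$\sigma^2=\tfrac1d\,\pi(|x-m|^2),\qquad J=\mathrm{KL}\big(\pi\,\|\,\mathcal N(m,\sigma^2I_d)\big).$$

**Theorem 4.5.** *Let $d\ge3$ and let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $L$, for which the following hold.*

*(a) From the single point $m$, Algorithm 1 gives an exact draw from $\pi$ in at most $\beta(J)$ tours on average.*

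*(b) Take any self-regenerating process with finite starting set $A$, any stopping time $N_0$ and any $M\ge|A|+\mathbb EN_0$. Suppose that*
$$n=\big\lfloor J-C\sqrt{d\log(Md)}\big\rfloor\ge0.$$
*Then there is a $\mathcal G_{N_0}$-measurable set $K$ with $\mathbb E\,\pi(K)\ge1-C/d$ which, with probability at least $1-1/d$, is not visited by any of the first $N_0+n$ tours.*

*Proof.* For (a), apply Theorem 4.3 with $F(\omega)$ equal to the density ratio of $\pi$ to $\mathcal N(m,\sigma^2I_d)$ at the point $\omega_{\sigma^2}$, and output that point.

For (b), all implied constants depend only on $L$. Integration by parts gives $\pi(\nabla U)=0$ and $\pi(\langle x-m,\nabla U\rangle)=d$. The Cauchy–Schwarz and Poincaré inequalities then give $1/L\le\sigma^2\le L$. The Gaussian log-Sobolev inequality gives
$$J\le\tfrac12(\sigma^2\mathcal I-d)\le L^2d.$$
Put $R=\sqrt{\log(Md)}\ge1$. Since $n\ge0$, we have $R/\sqrt d\le L^2/C$. This ratio is as small as we wish when $C$ is large.

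*Step 1: typical energies.* Let $\mathcal B$ be the closed ball about $m$ of radius $3\sqrt{Ld}$, and let $2\mathcal B$ be the concentric ball of twice that radius. Then $\pi(\mathcal B^c)\le e^{-2d}$. Since $\pi(\nabla U)=0$ and $\nabla U$ is Lipschitz, $|\nabla U|=O(\sqrt d)$ on $2\mathcal B$.

Apply concentration to a Lipschitz extension of $U|_{\mathcal B}$. Outside a set of measure $O(1/d)$, the function $U$ is within $O(\sqrt dR)$ of a constant. Because $\mathrm{Var}_\pi U\le L^2d$, that constant is within $O(\sqrt dR)$ of $\pi(U)$. So, for some $C_1$,
$$\pi\big(U>\pi(U)+C_1\sqrt dR\big)=O(1/d).$$

*Step 2: typical points are far from the past.* Let $\mathcal V$ be the union of $A$ and the ranges of the first $N_0$ tours. From any starting point, Brownian motion spends expected time at most $\varrho^2/(d-2)$ in a ball of radius $\varrho$. It takes expected time $1/d$ to leave a unit ball from its centre.

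Along each tour, place a unit ball at the current position whenever the tour is in $2\mathcal B$ and has left the previously placed ball. The two facts above show that a tour uses $O(d)$ balls in conditional expectation. Hence $\mathcal V\cap2\mathcal B$ is covered by $O(Md)$ unit balls on average.

For any point $a$ we have $\pi(|x-a|^2)\ge\sigma^2d$. The Poincaré inequality therefore gives $\pi(|x-a|)\ge\sigma\sqrt d-\sqrt L$. Put $r=\sigma\sqrt d-C_2R$. For $C_2$ large, concentration gives
$$\pi(|x-a|<r+2)\le(Md)^{-2}.$$
Define
$$K=\big\{x\in\mathcal B:\ U(x)\le\pi(U)+C_1\sqrt dR,\ \ \mathrm{dist}(x,\mathcal V)\ge r+1\big\}.$$
Points outside $2\mathcal B$ are farther than $r+1$ from $\mathcal B$. A union bound over the covering balls thus gives $\mathbb E\,\pi(K)\ge1-O(1/d)$.

*Step 3: a score.* Let $K'$ be the unit neighbourhood of $K$. On $K'$ we have $U\le\pi(U)+O(\sqrt dR)$. As $\pi(K')\le1$, it follows that
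$$\log\mathrm{vol}(K')\le\pi(U)+O(\sqrt dR).$$
The function $h=d\,\mathsf G1_{K'}$ is continuous and superharmonic, and $h\ge1$ on $K$.

The Green function at distance $r$ equals $2r^2/\big(d(d-2)\,\mathrm{vol}B(0,r)\big)$. The entropy of $\mathcal N(m,\sigma^2I_d)$ equals $J+\pi(U)$, so Stirling's formula gives
$$\log\mathrm{vol}B(0,r)=J+\pi(U)+d\log\frac r{\sigma\sqrt d}+O(\log d)=J+\pi(U)+O(\sqrt dR).$$
Every point of $\mathcal V$ is at distance at least $r$ from $K'$. Therefore $h\le e^{-y}$ on $\mathcal V$, where $y=J-C_3\sqrt dR$ for some $C_3>0$.

Condition on $\mathcal G_{N_0}$ and regard the later tours as a process with starting set $\mathcal V$. By Lemma 4.1(a) and Chernoff's bound, the next $n$ tours visit $K$ with probability at most
$$\mathbb P(\Gamma_n\ge y)\le\exp\Big(-\frac{(y-n)^2}{2y}\Big)\le\exp\Big(-\frac{(C-C_3)^2R^2}{2L^2}\Big).$$
This is at most $1/d$ for large $C$. The first $N_0$ tours avoid $K$ by construction. ∎

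**Remark.** Part (b) has two immediate consequences. First, any point $X$ chosen on the first $N_0+n$ tours satisfies
$$\mathbb E\,\big\|\mathrm{Law}(X\mid\mathcal G_{N_0})-\pi\big\|_{\mathrm{TV}}\ge1-O(1/d),$$
where total variation takes values in $[0,1]$. Second, an exact draw independent of $\mathcal G_{N_0}$ lies in $K$ with probability $1-O(1/d)$. Since $n=O(d)$, such a draw needs at least $J-O(\sqrt{d\log(Md)})$ further tours on average.

Thus, when $\log M=o(d)$, access to the whole past saves at most $o(d)$ tours compared with starting at the mean.

### 4.6 The minimal regeneration rate

For $w\in C_c^\infty(\mathbb R^d)$ put $f_w=-\frac12(\Delta w+|\nabla w|^2)$. Under Assumption 1, integration by parts gives
$$\pi(f_w)=\tfrac18\mathcal I-\tfrac12\,\pi\big(|\nabla w+\tfrac12\nabla U|^2\big).$$
By truncating, cutting off and mollifying $-U/2$, we obtain
$$\sup_w\pi(f_w)=\mathcal I/8.\tag{4}$$
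This is the rate functional of Donsker and Varadhan (1975).

**Theorem 4.6.** *Let Assumption 1 hold.*

*(a) For every self-regenerating process the following holds almost surely. Suppose a lineage of length $t_n$ is chosen from the first $n$ paths, with $t_n\to\infty$, and the normalised occupation measures of these lineages converge weakly to $\pi$. Then*
$$\liminf_n\,n/t_n\ge\mathcal I/8.$$

*(b) For every $\varepsilon>0$ there is a process, with tours of finite length and one stored restart point, whose retained path is exactly the Langevin diffusion $dX=-\frac12\nabla U(X)\,dt+dW$. Its long-run number of regenerations per unit of retained time is almost surely at most $\mathcal I/8+\varepsilon$.*

*Proof.* (a) By Itô's formula,
$$S_t(\omega)=\exp\Big(w(\omega_t)-w(\omega_0)+\int_0^tf_w(\omega_s)\,ds\Big)$$
is a score. At the end of the $n$th chosen lineage its logarithm is $t_n(\pi(f_w)+o(1))$. Lemma 4.1(c) gives $\liminf n/t_n\ge\pi(f_w)$. Apply this along a maximising sequence in (4).

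(b) By Girsanov's theorem and Itô's formula, as in Beskos and Roberts (2005), the Langevin law on $[0,T]$ has density martingale
$$Z_t=\sqrt{\frac{\pi(\omega_t)}{\pi(\omega_0)}}\,\exp\Big(-\int_0^t\big(\tfrac18|\nabla U|^2-\tfrac14\Delta U\big)(\omega_s)\,ds\Big).$$
It is a true martingale from every starting point because $\nabla U$ is Lipschitz. Note that the integrand is the rate $\tilde\kappa$ of Section 2.1 for the density proportional to $\sqrt\pi$.

Run Algorithm 1 on consecutive blocks of length $T$, continuing each accepted tour into the next block. By Theorem 4.3 the retained path is the Langevin diffusion.

Averaged over a starting point drawn from $\pi$, the relative entropy of a block is $k=T\mathcal I/8$. So the stationary mean number of regenerations in a block is at most $\beta(k)-1$. The blocks and their regeneration counts form a positive Harris chain. By the ergodic theorem, the long-run rate is at most $(\beta(k)-1)/T$. This tends to $\mathcal I/8$ as $T\to\infty$. ∎

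### 4.7 Counting Gaussian proposals

An implementation observes its Brownian motion at discrete times and pays for each observation. The record argument still applies, but the gain per unit cost changes.

**Assumption 3.** $\pi=\pi_1^{\otimes d}$, where $\pi_1=e^{-u}$, $u$ is smooth, $\inf u''>0$, and $u''$, $u'''$, $u''''$ are bounded.

Put $I=\pi_1(u'^2)=\pi_1(u'')$. Let $\zeta$ be standard normal with distribution function $\Phi$, and define
$$\theta=\max_{b\ge0}\,\mathbb E\,(b\zeta-b^2/2)^+.$$
The derivative in $b$ is $\Phi'(b/2)-b\Phi(-b/2)$. Writing the maximiser as $2z$, we get
$$\Phi'(z)=2z\Phi(-z),\qquad\theta=2z^2\Phi(-z).\tag{5}$$
Numerically, $z\approx0.612$, $\Phi(-z)\approx0.270$ and $\theta\approx0.2025$.

A *discrete scheme* starts with one node in $\mathbb R^d$. At each step it selects an existing node $x$ and a variance $s\in(0,\bar s_d]$, using any information available so far. It then creates the child $x+\sqrt s\,\xi$, with $\xi\sim\mathcal N(0,I_d)$. The lineage of a node is the step function that waits at each ancestor for a time equal to the variance of the step taken from that ancestor.

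After $n$ steps the scheme designates a current node. Let $t_n$ be the length of its lineage. Let $\rho_n$ be the law of a uniformly chosen coordinate of that lineage at a uniformly chosen time. A sequence of schemes indexed by $d$ is *consistent* if, for each $f\in C_c(\mathbb R)$, there are numbers $\varepsilon_d\to0$ with
$$\limsup_n|\rho_n(f)-\pi_1(f)|\le\varepsilon_d\quad\text{almost surely}.$$
The *speed* of a scheme is $\limsup_nd\,t_n/n$.

For example, take a stationary ergodic accept–reject chain with invariant law $\pi$, proposal variance $s$ and acceptance rate $a_d$. Its speed is $ds\,a_d$. The limiting law of its lineage has density at most $1/a_d$ with respect to $\pi$. It is therefore consistent whenever $a_d$ stays away from zero, with $\varepsilon_d=\|f\|_\infty/(a_d\sqrt d)$. For Metropolis, the largest limiting speed is $1.326/I$, at acceptance rate $0.234$ (Roberts et al., 1997).

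**Proposition 4.7.** *Under Assumption 3, every consistent sequence of discrete schemes with $\bar s_d\to0$ has speed at most $8\theta/I+o(1)$, almost surely.*

*Proof.* Fix $w\in C_c^\infty(\mathbb R)$ and $\eta>0$ such that $f=-\frac12(w''+w'^2)$ satisfies $\pi_1(f)>\eta$. Put $\bar w(x)=\sum_iw(x_i)$ and $\bar f(x)=\sum_if(x_i)$. Give each node $x$ a value, equal to $\bar w(x)$ plus the integral of $\bar f-\eta d$ along its lineage.

With $b=\sqrt s\,\nabla\bar w(x)$, the value of a child of $x$ exceeds that of $x$ by
$$\big(b\cdot\xi-\tfrac12|b|^2\big)+(R-\eta sd),$$
where
$$R=\bar w(x+\sqrt s\xi)-\bar w(x)-b\cdot\xi-\tfrac s2\Delta\bar w(x).$$
The positive part of the first bracket has mean at most $\theta$.

Uniformly in $x$, the remainder $R$ is a sum of $d$ independent terms, each with mean $O(s^2)$ and variance $O(s^2)$. For large $d$ we thus have $|\mathbb ER|\le\eta sd/2$. The inequality $(y-c)^+\le y^2/(4c)$ gives
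$$\mathbb E(R-\eta sd)^+\le\frac{\mathrm{Var}\,R}{2\eta sd}=O(\bar s_d/\eta).$$

The record value therefore increases by at most $\theta+O(\bar s_d/\eta)$ per step in conditional mean. For fixed $d$ its increments are bounded, so the martingale strong law gives the same bound on its long-run growth rate.

The current node has value at least $d\,t_n(\rho_n(f)-\eta)-d\|w\|_\infty$. Hence the speed is at most
$$\frac{\theta+O(\bar s_d/\eta)}{\pi_1(f)-\eta-\varepsilon_d}.$$
Let $d\to\infty$, then $\eta\to0$, and use (4) in dimension one. ∎

We now show that this bound is attained with exact invariance. Put $\ell=4z$ and $s=\ell^2/(Id)$. Let $q(x,\cdot)$ be the density of $\mathcal N(x,sI_d)$, and let $\delta(x,y)=U(y)-U(x)$. Below, $X\sim\pi$, $Y=X+\sqrt s\,\xi$ and $D\sim\mathcal N(\ell^2/2,\ell^2)$.

We use the conductance bound of Andrieu et al. (2024). For a potential whose Hessian lies between two fixed positive multiples of the identity, and for $sd$ fixed, there is $c>0$ independent of $d$ with the following property. The Metropolis flux $\mathsf M(x,y)=q(x,y)\min\{\pi(x),\pi(y)\}$ satisfies
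$$\int_B\int_{B^c}\mathsf M\ \ge\ c\,d^{-1/2}\min\{\pi(B),\pi(B^c)\}\quad\text{for all Borel sets }B.\tag{6}$$

**Lemma 4.8.** *Let Assumption 3 hold. Let $g:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\mathbb E[Dg(D)]=0$. Then there are acceptance probabilities $\alpha_d(x,y)\in(0,1]$ for the proposal $q$ that leave $\pi$ exactly invariant and satisfy*
$$\alpha_d(X,Y)-g(\delta(X,Y))\to0\quad\text{in probability}.$$

*Proof.* We first show that the rule $g$ is nearly balanced, and then correct it.

*Step 1: a cutoff.* Put $a(x)=\frac s2\Delta U(x)$, $v(x)=s|\nabla U(x)|^2$ and
$$\chi(x)=\Big(1-d^{1/3}\big(|a(x)-\ell^2/2|+|v(x)-\ell^2|\big)\Big)^+.$$
Under $\pi$, the functions $a$ and $v$ have means $\ell^2/2$ and $\ell^2$, and variances $O(1/d)$. Hence $\chi(X)\to1$ in probability.

Fix $x$ with $\chi(x)>0$, so that $|\nabla U(x)|=O(\sqrt d)$, and let $y=x+\sqrt s\xi$. The estimates in Steps 1 and 2 are uniform in such $x$. The increments $u'(y_i)-u'(x_i)$ and $u''(y_i)-u''(x_i)$ are independent across $i$, with means and second moments $O(s)$. Summing them gives
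$$\mathbb E|a(y)-a(x)|+\mathbb E|v(y)-v(x)|=O(1/d).$$
Consequently
$$\mathbb E|\chi(y)-\chi(x)|=O(d^{-2/3}).\tag{7}$$

*Step 2: near balance.* Consider the flux
$$\mathsf F_0(x,y)=\pi(x)\,q(x,y)\,g(\delta(x,y))\,\chi(x)\chi(y).$$
Let $\psi(t)=g(t)-e^{-t}g(-t)$. The net outflow at $x$, relative to $\pi(x)$, is
$$r(x)=\frac1{\pi(x)}\int\big[\mathsf F_0(x,y)-\mathsf F_0(y,x)\big]dy=\chi(x)\,\mathbb E\big[\psi(\delta(x,y))\chi(y)\big].$$

Put $e=\nabla U(x)/|\nabla U(x)|$ and $\zeta=e\cdot\xi$. Taylor expansion gives
$$\delta(x,y)=a+\sqrt v\,\zeta+R_2+R_3,\qquad R_2=\tfrac s2\sum_iu''(x_i)(\xi_i^2-1).\tag{8}$$
The term $R_3$ is a sum of independent variables with means $O(s^2)$ and variances $O(s^3)$, so $\mathbb ER_3^2=O(d^{-2})$. Also $\mathbb ER_2^2=O(1/d)$, and
$$\mathbb E[R_2\mid\zeta]=\tfrac s2\,\big(e^{\mathsf T}\nabla^2U(x)\,e\big)(\zeta^2-1).$$
Expanding $\psi$ to first order, with a quadratic remainder, yields
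$$\mathbb E\,\psi(\delta)=\mathbb E\,\psi(a+\sqrt v\zeta)+O(1/d).$$

Let $p$ be the density of $\mathcal N(a,v)$. Since $p(-t)=e^{-2at/v}p(t)$,
$$\mathbb E\,\psi(a+\sqrt v\zeta)=\int g(t)\,p(t)\big(1-e^{(1-2a/v)t}\big)\,dt.$$
Here $1-2a/v=O(d^{-1/3})$. The hypothesis $\mathbb E[Dg(D)]=0$ gives $\int t\,g(t)p(t)\,dt=O(d^{-1/3})$. Expanding the exponential shows that the integral is $O(d^{-2/3})$. With (7), this proves
$$\|r\|_\infty=O(d^{-2/3}).$$

*Step 3: exact balance.* For bounded measurable $\varphi$ write $\partial\varphi(x,y)=\varphi(x)-\varphi(y)$. Then $\iint\mathsf F_0\,\partial\varphi=\pi(r\varphi)$, and in particular $\pi(r)=0$. Integrating (6) over the level sets of $\varphi$ gives
$$\iint\mathsf M\,|\partial\varphi|\ \ge\ 2c\,d^{-1/2}\,\pi\big(|\varphi-\mathrm{median}\,\varphi|\big).$$
So there is a positive $\epsilon=O(d^{-1/6})$ such that
$$\Big|\iint\mathsf F_0\,\partial\varphi\Big|\le\epsilon\iint\mathsf M\,|\partial\varphi|\quad\text{for all }\varphi.$$
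By the Hahn–Banach theorem in $L^1(\mathsf M)$, there is a function $k(x,y)$ with $|k|\le\epsilon$ and $\iint\mathsf F_0\,\partial\varphi=\iint k\,\mathsf M\,\partial\varphi$ for all $\varphi$.

Put $\mathsf F=\mathsf F_0+(2\epsilon-k)\mathsf M$. Since $\mathsf M$ is symmetric, $\iint\mathsf F\,\partial\varphi=0$ for all $\varphi$. Moreover $0<\mathsf F(x,y)\le(1+3\epsilon)\pi(x)q(x,y)$. Hence
$$\alpha_d(x,y)=\frac{\mathsf F(x,y)}{(1+3\epsilon)\,\pi(x)\,q(x,y)}$$
takes values in $(0,1]$ and leaves $\pi$ invariant. The convergence follows because $\epsilon\to0$ and, by Step 1, $\chi(X)\chi(Y)\to1$ in probability. ∎

**Theorem 4.9.** *Under Assumption 3 there are exactly $\pi$-invariant accept–reject chains with proposal $\mathcal N\big(x,16z^2I_d/(Id)\big)$ which, started in stationarity, have the following properties as $d\to\infty$.*

*(a) With probability tending to one, a proposal is accepted exactly when $U$ increases by at most $4z^2\approx1.498$. The acceptance rate tends to $\Phi(-z)\approx0.270$.*

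*(b) The speed tends to $h=8\theta/I\approx1.620/I$, the bound of Proposition 4.7.*

*(c) The first coordinate at step $\lfloor td\rfloor$ converges, in finite-dimensional distributions, to the diffusion $dX=-\frac h2u'(X)\,dt+\sqrt h\,dW$.*

*Proof.* Writing $D=8z^2+4z\zeta$, we have $\{D\le4z^2\}=\{\zeta\le-z\}$. By (5),
$$\mathbb E[D;\,D\le4z^2]=8z^2\Phi(-z)-4z\Phi'(z)=0.$$

Approximate the indicator of $(-\infty,4z^2]$ almost everywhere by smooth compactly supported functions with values in $[0,1]$ that vanish near zero. Scale down the part on one side of zero, by a factor tending to one, so that $\mathbb E[Dg(D)]=0$ holds exactly.

Lemma 4.8, expansion (8) and a diagonal argument now give invariant rules $\alpha_d>0$ with
$$\mathbb E\,(\alpha_d-\alpha^0)^2\to0,\qquad\text{where }\alpha^0=1\{e\cdot\xi\le-z\}.$$
Also $\alpha^0=1\{\delta\le4z^2\}$ with probability tending to one. Averaging $\alpha_d$ over permutations of the coordinates preserves all these properties, so we may take it to be permutation invariant. The chains are ergodic because $\alpha_d>0$. This proves (a). Part (b) follows from $ds\,\Phi(-z)=8\theta/I$.

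For (c), let $f\in C_c^\infty(\mathbb R)$. The rescaled generator applied to $f(x_1)$ is
$$d\sqrt s\,f'(x_1)\,\mathbb E[\xi_1\alpha_d\mid x]+\tfrac{ds}2f''(x_1)\,\mathbb E[\xi_1^2\alpha_d\mid x]+O(d^{-1/2}).$$
Exchangeability and Bessel's inequality give
$$d\;\mathbb E\Big(\mathbb E[\xi_1(\alpha_d-\alpha^0)\mid X]^2\Big)\le\mathbb E(\alpha_d-\alpha^0)^2\to0.$$
We may therefore replace $\alpha_d$ by $\alpha^0$ in the first term. The Cauchy–Schwarz inequality allows the same replacement in the second.

Now $\mathbb E[\xi_1\alpha^0\mid x]=-\Phi'(z)e_1$ and $\mathbb E[\xi_1^2\alpha^0\mid x]=\Phi(-z)+O(e_1^2)$. By the law of large numbers and the identity $\pi(d\,e_1^2)=1$, we have $\sqrt d\,e_1-u'(x_1)/\sqrt I\to0$ in $L^1(\pi)$. Using (5), the generator converges in $L^1(\pi)$ to $\frac h2(f''-u'f')$.

The space $C_c^\infty(\mathbb R)$ is a core for this limit, as in Roberts et al. (1997). For stationary chains, $L^1$ convergence of the generators on a core implies convergence of finite-dimensional distributions (Ethier and Kurtz, 1986, Chapter 4, Theorem 8.2). ∎

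## 5. Examples

### 5.1 Spherically symmetric targets

A spherically symmetric law is the law of Brownian motion from its centre, stopped on a sphere of independent random radius. So $\mathcal D=0$, and one tour suffices. This covers the standard Gaussian and the isotropic $t$-distribution considered by McKimm et al. (2022). In particular, their high-dimensional calculation concerns a target for which the obstruction of Theorem 4.5 vanishes.

### 5.2 Product targets

Let $\pi=\pi_1^{\otimes d}$, where $\pi_1$ satisfies Assumptions 1 and 2. Both assumptions pass to the product with the same $L$. We have $J=dJ_1$, where $J_1$ is the relative entropy of $\pi_1$ from the normal law with the same mean and variance.

If $\pi_1$ is not normal, then $J_1>0$. After $e^{o(d)}$ tours, any self-regenerating process started from one point still needs $(J_1-o(1))d$ regenerations to produce an independent draw. This applies to adaptive Restore with a spherically symmetric $\mu_0$ and any forgetting rule.

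An affine pre-transformation, such as one based on a Laplace approximation, cannot reduce $J$. The quantity $dJ_1$ is already the relative entropy from the family of all Gaussians, and that family is affine invariant.

### 5.3 Conditioning on a rare event

Let $E\subset\Omega$ be a Borel set with $P(E)=p>0$, and let $Q=P(\cdot\mid E)$. Then $Z^*=1/p$ under $Q$. Algorithm 1 therefore makes a Poisson number of regenerations with mean $\log(1/p)$.

In this case it is optimal in distribution. For open $O\supset E$, the functional $S_t(\omega)=\mathbb P(\omega\oplus_tW\in O)$ is a score, and it equals one for large $t$ when $\omega\in O$. Lemma 4.1(a) and outer regularity show that every self-regenerating process from $x_0$ satisfies
$$\mathbb P(\omega^j\in E\text{ for some }j\le n)\le\mathbb P\big(\Gamma_n\ge\log(1/p)\big)=p\sum_{j=0}^{n-1}\frac{\log^j(1/p)}{j!}.$$
Algorithm 1 achieves equality for every $n$.

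## 6. Discussion

When restart points must come from the process's own past, the least number of regenerations is governed by relative entropy. The lower bounds allow arbitrary memory and computation. For the targets of Theorem 4.5, subexponentially long adaptation cannot remove a cost that is linear in the dimension. Doing so requires a sampler outside this class, for example one with other local dynamics or with a regeneration distribution that generates new points.

The upper bounds show that these limits are sharp, but they are not finished numerical methods. Algorithm 1 monitors its density martingale continuously. That martingale is explicit in Theorem 4.6, while in Theorems 4.4 and 4.5 it is generally intractable. The correction that makes the threshold rule of Theorem 4.9 exact is obtained from the Hahn–Banach theorem. Whether it can be computed from a few local evaluations of the target remains open.

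Theorem 4.6 and Proposition 4.7 constrain the law of the lineage, which for adaptive Restore may differ from the occupation law of the whole trajectory. Theorem 4.5 has no such condition and applies to that process directly.

Lemma 4.1 uses only the supermartingale property, whereas Lemma 4.2 needs the density martingale to reach each level without overshoot. Finding the minimal cost for Restore processes with jump dynamics is a natural next problem.
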